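# Exact and Rate-Optimal Significance Tests for Regression When $n<v$: Gaussian Covariates with a Known Sparse Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graphical least squares estimates regression coefficients without bias when the number of observations $n$ is below the number of covariates $v$, but it gives no exact significance levels. This paper constructs exact tests, including tests for covariates with far more neighbours than there are observations. The covariates are centred Gaussian, with a known graph and unknown parameters, and $n$ exceeds an absolute constant. The graph either has treewidth below $n/12$ or has at most $c_0n^2/\log^2n$ vertices and edges, for an absolute constant $c_0$. Each covariate receives a $p$-value that is exactly uniform under conditional independence, with no model for the response. In the linear model, the test for a covariate with $d$ neighbours detects a semi-partial correlation of order $\sqrt{n+d}/n$, without sparse coefficients or eigenvalue conditions. For $d\le n^2$ this rate is minimax on each such graph. By contrast, tests that condition on the response and all other covariates are trivial once $d\ge n$. The treewidth bound is sharp up to a constant, and the size bound up to the logarithmic factor. Under the treewidth bound the $p$-value is a ratio of explicit one-dimensional integrals. Under the size bound alone, no efficient algorithm is given.

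**Keywords:** graphical model, exact test, conditional independence, sufficient statistic, hub, minimax rate

## 1. Introduction

Suppose that we observe $n$ independent copies of $(X,y)$, where $X=(X_1,\dots,X_v)'$ is a vector of covariates and $y$ is a scalar response. The linear model is

$$y=X'\beta+\epsilon,\tag{1}$$

where $\epsilon$ is independent of $X$, with mean zero and finite positive variance. Deciding whether the $j$th covariate matters means testing

$$H_j:\quad y\perp X_j\mid X_{-j}.\tag{2}$$

Under (1) this says that $\beta_j=0$, but (2) makes sense for any response.

When $n<v$, Aldahmani & Dai (2015) estimate $\beta$ without bias by using a decomposable graphical model for $X$. Their graphical least squares estimator (GLSE) needs $n$ to exceed the largest clique size. It places no limit on the number of neighbours of a covariate, so it allows the hubs found in gene networks. They put forward significance levels as an advantage of the method. However, those levels come from a bootstrap with no proof of validity, and they report that their variance formula performs poorly in small samples.

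Other methods do not fill this gap. Debiased LASSO tests (Zhang & Zhang, 2014; van de Geer et al., 2014) need no known graph, but they are asymptotic and assume that $\beta$ is sparse. Bradic et al. (2022) allow a dense $\beta$, provided that $X_j$ has far fewer than $n$ neighbours. The conditional randomization test of Candès et al. (2018) is exact for any response, but the distribution of $X$ must be known. Some assumption is unavoidable (Shah & Peters, 2020).

The closest earlier work removes the unknown parameters of a Gaussian graphical model by conditioning on its sufficient statistic. Huang & Janson (2020) do this for knockoffs, and they also allow observations without responses. Lin et al. (2023) resample a column by rotating its residual on its neighbours, and that sampler is applied to conditional independence in arXiv:2504.06685. These constructions replace a column while preserving its inner products with all neighbouring columns. If there are at least as many neighbours as rows, those inner products determine the column and nothing is left to resample.

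This paper moves the limit on the number $d$ of neighbours from order $n$ to order $n^2$. We assume centred Gaussian covariates with a known graph, and $n$ above an absolute constant. The graph has treewidth below $n/12$, or has at most $c_0n^2/\log^2n$ vertices and edges. We obtain the following results.

1. There is a test of $H_j$ whose size is exactly the nominal level, for every covariance matrix in the model and every response distribution.
2. Whatever the response, it rejects with high probability when the $z$-statistic of an oracle who knows the covariance matrix exceeds a large multiple of $\sqrt{1+d/n}$. Under (1) it therefore detects a semi-partial correlation of order $\sqrt{n+d}/n$.
3. For $d\le n^2$, no valid test has a better worst-case rate, even if the response is known to be linear and Gaussian.

The test conditions on the sufficient statistic of the whole sample, but on the other covariates in only one third of the sample. The remaining rows are integrated out. Exactness is then easy to prove. The main work is to show that enough randomness survives, uniformly over all covariance matrices in the model.

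Section 2.1 fixes notation. Section 2.2 presents the test, its size and its power. Section 2.3 proves the smoothness estimate behind the power bound, and Section 2.4 treats graphs of small treewidth. Section 3 gives the detection rate and the lower bounds. Section 4 discusses what remains open.

## 2. Method

### 2.1 Notations

#### 2.1.1 Graphs

Let $G=(V,\mathcal E)$ be an undirected graph with $|V|=v$, and put $p=v+|\mathcal E|$. Cliques, separators and decomposability are as in Lauritzen (1996). We fix a vertex $j$ with neighbour set $N$, and write

$$d=|N|,\qquad \kappa=1+d/n.$$

A *tree decomposition* of $G$ is a tree whose nodes carry subsets of $V$, called bags. Every vertex and every edge lies in some bag, and the nodes containing any given vertex form a subtree. The *treewidth* is the least possible size of the largest bag, minus one. Making every bag complete gives a decomposable graph, each clique of which lies in a bag.

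#### 2.1.2 Matrices and Vectors

For vectors and matrices, $|\cdot|$ is the Euclidean (Frobenius) norm and $\langle\cdot,\cdot\rangle$ is its inner product. The operator norm is $\|\cdot\|$. For $B\succeq0$ put $|w|_B=(w'Bw)^{1/2}$. The $j$th coordinate vector is $\iota_j$. The principal submatrix of $M$ on a set $C$ is $M_C$, and $[\cdot]^\Gamma$ pads a matrix with zeros to size $v\times v$.

Let $\mathcal L$ be the $p$-dimensional space of symmetric matrices whose off-diagonal entries vanish outside $\mathcal E$. Let $\pi$ be the orthogonal projection onto $\mathcal L$.

We write $\operatorname{dist}$ for the $L^1$ distance between the laws of two random variables, which is at most 2. The symbol $\lesssim$ hides an absolute constant. A standard Gaussian matrix has independent $N(0,1)$ entries. We use three known facts.

**(F1)** (von Rosen, 1988.) Let $\mathbf s$ be a $c\times c$ Wishart matrix with $m$ degrees of freedom and scale $\Psi^{-1}$, and let $\nu=m-c-1>2$. Then $\mathbb E\,\mathbf s^{-1}=\Psi/\nu$, and for symmetric $D$,

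$$\operatorname{var}\{\nu\operatorname{tr}(\mathbf s^{-1}D)\}=\frac{2(\operatorname{tr}\Psi D)^2+2\nu\operatorname{tr}(\Psi D\Psi D)}{(\nu+1)(\nu-2)}.$$

**(F2)** (Nualart, 2006, Section 1.3.) Let $Z$ be standard Gaussian and let $\Phi$ be a bounded Lipschitz vector field. Put $J=\langle Z,\Phi(Z)\rangle-\operatorname{div}\Phi(Z)$. For smooth bounded $f$ with polynomially bounded gradient,

$$\mathbb E\langle\nabla f,\Phi\rangle=\mathbb E(fJ),\qquad \mathbb EJ^2\le\mathbb E|\Phi|^2+\mathbb E|\nabla\Phi|^2.$$

**(F3)** (Chevet's inequality; Gordon, 1985.) If $Z$ is a standard Gaussian $m\times v$ matrix and $B\succeq0$, then $\mathbb E\|ZB^{1/2}\|\le\sqrt{\operatorname{tr}B}+\sqrt{m\|B\|}$.

### 2.2 The Idea of Exact Testing via Graphical Model

Below, $c_0$ is a small absolute constant and $n_0$ is a large one.

**Condition 1** *The observations are independent copies of $(X,y)$, where $X\sim N(0,\Sigma)$ and $K=\Sigma^{-1}\in\mathcal L$. The graph is known and $K$ is unknown.*

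**Condition 2** *We have $n\ge n_0$, and at least one of the following holds:*

*(a) $G$ is decomposable and every clique has at most $n/4$ vertices;*

*(b) $p\le c_0n^2/\log^2n$.*

Put $m=\lfloor n/3\rfloor$. Let $\mathbf x$ and $\mathbf y$ contain the covariates and responses of the first $m$ observations. Let $\mathbf u$ contain the covariates of the next $2m$. Define

$$U=\pi(\mathbf u'\mathbf u),\qquad T=\pi(\mathbf x'\mathbf x)+U.$$

Proposition 1 below shows that $U$ has a Lebesgue density $f_K$ on $\mathcal L$. Fix a finite Borel version of $f_I$ and put $q(\mathbf s)=e^{\operatorname{tr}(\mathbf s)/2}f_I(\mathbf s)$. The Gaussian likelihood ratio depends on $\mathbf u$ only through $U$, so we may take

$$f_K(\mathbf s)=(\det K)^m e^{-\operatorname{tr}(K\mathbf s)/2}q(\mathbf s).\tag{3}$$

The function $q$ depends only on $G$ and $m$.

Choose a unit vector $h\in\mathbb R^m$ as any measurable function of $(\mathbf y,\mathbf x_{-j})$. The basic choice is $h=\mathbf y/|\mathbf y|$, with a fixed unit vector if $\mathbf y=0$. Move the $j$th column along $h$ by setting $\mathbf x(a)=\mathbf x+ah\iota_j'$, and define

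$$Q(a)=q\big(T-\pi\{\mathbf x(a)'\mathbf x(a)\}\big),\qquad P_j=\frac{\int_0^\infty Q(a)\,da}{\int_{-\infty}^\infty Q(a)\,da}.\tag{4}$$

Set $P_j=1/2$ if the denominator is zero or infinite. The level-$\alpha$ test rejects $H_j$ when $\min(P_j,1-P_j)\le\alpha/2$.

**Theorem 1** *Under Conditions 1 and 2, if $H_j$ holds then $P_j$ is uniformly distributed on $(0,1)$.*

*Proof.* Write $\tau^2=1/K_{jj}$. Under $H_j$, the column $\mathbf x_j$ given $(\mathbf y,\mathbf x_{-j})$ has the same law as given $\mathbf x_{-j}$, a normal law with covariance $\tau^2I$. Put $t=h'\mathbf x_j$ and $\mathbf x^0=\mathbf x-th\iota_j'$, so that $\mathbf x=\mathbf x^0(t)$. Given $(\mathbf y,\mathbf x^0)$, the density of $t$ is proportional to

$$\exp[-\operatorname{tr}\{K\mathbf x^0(t)'\mathbf x^0(t)\}/2].$$

The matrix $U$ is independent of $(\mathbf x,\mathbf y)$, and $\operatorname{tr}\{K\pi(M)\}=\operatorname{tr}(KM)$ because $K\in\mathcal L$. By (3), the joint density of $(t,T)$ given $(\mathbf y,\mathbf x^0)$ is proportional to

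$$e^{-\operatorname{tr}(KT)/2}\,q\big(T-\pi\{\mathbf x^0(t)'\mathbf x^0(t)\}\big).$$

The first factor does not involve $t$. Hence $P_j$ is the upper tail probability, at the observed $t$, of the conditional law of $t$ given $(\mathbf y,\mathbf x^0,T)$. That law has a density, so $P_j$ is uniform. ∎

**Remark 1** For a decomposable graph, $U$ has the hyper Wishart law (Dawid & Lauritzen, 1993). With cliques $\mathcal C$ and separators $\mathcal S$, counted with multiplicity,

$$q(\mathbf s)\propto\frac{\prod_{C\in\mathcal C}(\det\mathbf s_C)^{(2m-|C|-1)/2}}{\prod_{S\in\mathcal S}(\det\mathbf s_S)^{(2m-|S|-1)/2}}\tag{5}$$

when all clique blocks are positive definite, and $q=0$ otherwise. Factors not involving $j$ cancel in (4). Each remaining determinant is a quadratic in $a$.

**Remark 2** In the decomposable case, $-(\log Q)'(0)=\iota_j'\hat K\mathbf x'h$, where

$$\hat K=\sum_{C\in\mathcal C}(2m-|C|-1)[U_C^{-1}]^\Gamma-\sum_{S\in\mathcal S}(2m-|S|-1)[U_S^{-1}]^\Gamma$$

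is the unbiased estimator of $K$ of Wiesel et al. (2010). For $h=\mathbf y/|\mathbf y|$, this slope is proportional to the $j$th entry of $\hat K\mathbf x'\mathbf y$. The test is thus an exact counterpart of a split-sample GLSE.

#### 2.2.1 The Power of the Test

Let $\xi=\{X_j-\mathbb E(X_j\mid X_{-j})\}/\tau$. Its values on the first $m$ observations form the vector $\boldsymbol\xi=\tau\mathbf xK\iota_j$. An oracle who knows $K$ can use

$$z=h'\boldsymbol\xi,$$

which is standard normal under $H_j$. This is the form of the distilled statistic of Liu et al. (2022). We compare our test with this oracle.

Define

$$e=\tau K^{1/2}\iota_j,\qquad \Delta(w)=ew'+we',\qquad \Pi(M)=\pi(\Sigma^{1/2}M\Sigma^{1/2}).$$

Note that $|e|=1$. For a standard Gaussian $r\times v$ matrix $Z$, put

$$\rho_r(w)=\operatorname{dist}\big(\Pi(Z'Z),\ \Pi\{Z'Z+\Delta(w)\}\big).$$

When $r=2m$, the matrix $\Pi(Z'Z)$ has the law of $U$. The following estimate is proved in Section 2.3.

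**Proposition 1** *Under Conditions 1 and 2, $U$ has a density. Moreover, there is a non-random $B\succeq0$ with $\operatorname{tr}B\lesssim\kappa$ and $\|B\|\lesssim\kappa/m$ such that*

$$\rho_{2m}(w)\le|w|_B+2/m\qquad\text{for all }w\in\mathbb R^v.$$

**Theorem 2** *Assume Conditions 1 and 2, with any law for $y$ given $X$. There is an absolute constant $c_1$ such that, for all $\alpha,\delta\in(0,1)$,*

$$\mathbb P\Big(H_j\text{ is not rejected at level }\alpha,\ \ |z|\ge\frac{c_1}{\delta}\log\Big(\frac2{\alpha\delta}\Big)\sqrt{1+\frac dn}\Big)\le\delta+\frac8m.$$

*Proof.* Put $Z=\mathbf xK^{1/2}$. Then $Ze=\boldsymbol\xi$ and $\mathbf x(a\tau)K^{1/2}=Z+ahe'$. Therefore

$$D(a):=\pi\{\mathbf x(a\tau)'\mathbf x(a\tau)-\mathbf x'\mathbf x\}=\Pi\{\Delta(w_a)\},\qquad w_a=aZ'h+\tfrac12a^2e,$$

and $\operatorname{tr}\{KD(a)\}=2az+a^2$. Let $\Lambda(a)=f_K(U-D(a))/f_K(U)$. By (3),

$$Q(a\tau)=q(U)\exp(-az-a^2/2)\Lambda(a).$$

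Hence $P_j=I_+/(I_++I_-)$ whenever this ratio is defined, where

$$I_\pm=\int_0^\infty\exp(\mp az-a^2/2)\,\Lambda(\pm a)\,da.$$

Write $\mathbb E_U$ and $\mathbb P_U$ for integration over $U$ with $(\mathbf x,\mathbf y)$ fixed. Then

$$\mathbb E_U\Lambda(a)\le1,\qquad \mathbb E_U|\Lambda(a)-1|\le\rho_{2m}(w_a).\tag{6}$$

In particular $I_\pm$ are almost surely finite. Fix $0<\ell\le1$. For $|a|\le\ell$, Proposition 1 gives

$$\rho_{2m}(w_a)\le\bar\rho:=\ell\|ZB^{1/2}\|+\ell\|B\|^{1/2}+2/m.$$

This holds however $h$ depends on $Z$. By (F3), $\mathbb E\bar\rho\le c\ell\sqrt\kappa+2/m$ for an absolute constant $c\ge1$.

Suppose that $z\ge\ell$, and put

$$I_0=\int_0^\ell\exp(az/2)\,da=\frac2z\{\exp(\ell z/2)-1\}.$$

On $[0,\ell]$ we have $az-a^2/2\ge az/2$, so

$$I_-\ge I_0-\int_0^\ell\exp(az/2)\,|\Lambda(-a)-1|\,da.$$

By (6) and Markov's inequality, $\mathbb P_U(I_-<I_0/2)\le2\bar\rho$. Also $\mathbb E_UI_+\le1/z$. If $I_-\ge I_0/2$ and $I_+\le\alpha I_0/4$, then $P_j\le\alpha/2$. Consequently

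$$\mathbb P_U(P_j>\alpha/2)\le2\bar\rho+\frac{2}{\alpha\{\exp(\ell z/2)-1\}}.$$

Take $\ell=\delta/(8c\sqrt\kappa)$ and $z_0=(2/\ell)\log\{1+8/(\alpha\delta)\}$, so that $z_0\ge\ell$. Averaging over $(\mathbf x,\mathbf y)$ gives

$$\mathbb P(P_j>\alpha/2,\ z\ge z_0)\le\delta/2+4/m.$$

Replacing $h$ by $-h$ changes $(P_j,z)$ into $(1-P_j,-z)$, which handles $z\le-z_0$. Finally, $z_0\lesssim\delta^{-1}\log\{2/(\alpha\delta)\}\sqrt\kappa$. ∎

### 2.3 Smoothness of the Sufficient Statistic

We first prove, under each part of Condition 2, a weaker form of Proposition 1 that controls only a trace.

**Property (S)** *For a standard Gaussian $m\times v$ matrix $Z$, the statistic $\Pi(Z'Z)$ has a density. There is a $B_0\succeq0$ with $\operatorname{tr}B_0\lesssim\kappa$ such that $\rho_m(w)\le|w|_{B_0}+2/m$ for all $w$.*

#### 2.3.1 Decomposable Graphs

**Lemma 1** *Conditions 1 and 2(a) imply Property (S).*

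*Proof.* Order the vertices, starting from $j$, so that the earlier neighbours $A_k$ of each vertex $k$ form a complete set. Maximum cardinality search gives such an order (Tarjan & Yannakakis, 1984). Put $F_k=A_k\cup\{k\}$ and $\mathbf s=\pi(\mathbf x'\mathbf x)$, which has the law of $\Pi(Z'Z)$.

Given the earlier columns, $\mathbf x_k$ follows a Gaussian regression on $\mathbf x_{A_k}$. The conditional law of $(\mathbf x_{A_k}'\mathbf x_k,\mathbf x_k'\mathbf x_k)$ depends on those columns only through $\mathbf s_{A_k}$. Thus $\mathbf s$ has density

$$f(\mathbf s)=\prod_k\frac{f_{F_k}(\mathbf s_{F_k})}{f_{A_k}(\mathbf s_{A_k})}$$

on the open convex cone where every $\mathbf s_{F_k}$ is positive definite. Here $f_C$ is the Wishart$(m,\Sigma_C)$ density and $f_\emptyset=1$.

The shift to be considered is $D=\Pi\{\Delta(w)\}=\tau\pi(\iota_j\bar w'+\bar w\iota_j')$, where $\bar w=\Sigma^{1/2}w$. The derivative of $\log f$ in direction $D$ is $\psi=\sum_k(\psi_{F_k}-\psi_{A_k})$, where

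$$\psi_C=\tfrac12\operatorname{tr}\big[\{(m-|C|-1)\mathbf s_C^{-1}-\Sigma_C^{-1}\}D_C\big].$$

*Boundary behaviour.* At a boundary point of the cone where every $\mathbf s_{A_k}$ is nonsingular, $f$ tends to zero. Every other boundary point satisfies $\det\mathbf s_{A_k}=\det\mathbf s_{F_k}=0$ for some $k$. These determinants are distinct irreducible polynomials, so such points lie in an algebraic set of codimension at least two. Almost every line in a given direction misses this set. On each line that does, $f$ is continuous, smooth on an open interval and zero elsewhere. Integrating along lines gives

$$\rho_m(w)\le\mathbb E|\psi|\le(\mathbb E\psi^2)^{1/2}.$$

Since $\psi$ is linear in $w$, we can write $\mathbb E\psi^2=w'B_0w$. It remains to bound $\operatorname{tr}B_0$.

*Orthogonality.* Fix $k$, drop it from the notation, and put $\nu=m-|F|-1$. Let $r$ and $\sigma^2$ be the coefficient vector and error variance of the regression of $X_k$ on $X_A$. Let $\hat r$ and RSS be the least squares estimate and residual sum of squares. With $b=(-r',1)'$ and $\hat b=(-\hat r',1)'$, and with padding by zeros understood,

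$$\Sigma_F^{-1}=\Sigma_A^{-1}+bb'/\sigma^2,\qquad \mathbf s_F^{-1}=\mathbf s_A^{-1}+\hat b\hat b'/\mathrm{RSS}.\tag{7}$$

Given the earlier columns, $\hat b$ and RSS are independent, with $\mathbb E\,\hat b\hat b'=bb'+\sigma^2\mathbf s_A^{-1}$ and $\mathbb E(1/\mathrm{RSS})=1/(\nu\sigma^2)$. The conditional mean of $\nu\mathbf s_F^{-1}-\Sigma_F^{-1}$ is therefore $(\nu+1)\mathbf s_A^{-1}-\Sigma_A^{-1}$. That is, the conditional mean of $\psi_F$ is $\psi_A$. Hence $\psi$ is a sum of martingale differences, and

$$\mathbb E\psi^2=\sum_k(\mathbb E\psi_{F_k}^2-\mathbb E\psi_{A_k}^2).\tag{8}$$

*The trace.* The trace of $B_0$ is the average of (8) over $w\sim N(0,I)$. Put $a_C=\tau^2(\Sigma_C^{-1})_{jj}$ if $j\in C$, and $a_C=0$ otherwise. With $\Psi=\Sigma_C^{-1}$, the averages of $(\operatorname{tr}\Psi D_C)^2$ and $\operatorname{tr}(\Psi D_C\Psi D_C)$ are $4a_C$ and $2a_C(|C|+1)$. By (F1), the average of $\mathbb E\psi_C^2$ is $a_C\,g(|C|)$, where

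$$g(c)=\frac{2+(m-c-1)(c+1)}{(m-c)(m-c-3)}.$$

For $0\le c\le n/4$ and $n\ge n_0$, we have $0\le g(c)\lesssim1$ and $|g'(c)|\lesssim1/m$.

Conditioning on more variables reduces a Gaussian variance, so $a_C\le1$. By (7), each $a_{F_k}-a_{A_k}$ is nonnegative. These differences sum to $\tau^2K_{jj}=1$, because

$$K=\sum_k\big([\Sigma_{F_k}^{-1}]^\Gamma-[\Sigma_{A_k}^{-1}]^\Gamma\big).$$

Finally, $a_{A_k}=0$ unless $k\in N$. Thus

$$\operatorname{tr}B_0=\sum_k(a_{F_k}-a_{A_k})g(|F_k|)+\sum_{k\in N}a_{A_k}\{g(|F_k|)-g(|F_k|-1)\}\lesssim1+d/m.\qquad∎$$

#### 2.3.2 General Graphs

No product formula is available here. We instead move the data along a vector field that produces the required shift. This field must put less weight on directions that carry many parameters. Those directions depend on $\Sigma$ as well as on $G$, and the next lemma finds suitable weights for every $\Sigma$. Its fixed-point construction is in the spirit of the iteration for Lewis weights (Cohen & Peng, 2015).

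Let $L$ be a $p$-dimensional space of symmetric $v\times v$ matrices, and write $Lu=\{\Omega u:\Omega\in L\}$. For $W\succ0$, take a basis $\Omega_1,\dots,\Omega_p$ of $L$ that is orthonormal for the inner product $\operatorname{tr}(\Omega W\tilde\Omega)$, and put

$$\Theta(W)=\sum_{a=1}^p\Omega_a^2.$$

**Lemma 2** *If $k>0$ and $p\le k^2/8$, there is a $W$ with $0\prec W\preceq I$ such that*

$$W^{1/2}\Theta(W)W^{1/2}\preceq kI,\qquad u'\Theta(W)u\le8\dim(Lu)+k\quad\text{for every unit vector }u.$$

*Proof.* If $b$ runs over an orthonormal basis of $Lu$, then

$$u'\Theta(W)u=\sum_b\sum_a(u'\Omega_ab)^2=\sum_b\ \sup_{0\ne\Omega\in L}\frac{(u'\Omega b)^2}{\operatorname{tr}(\Omega W\Omega)}.\tag{9}$$

So $\Theta(W)$ does not depend on the basis, is continuous in $W$, and reverses the semidefinite order. Also $\operatorname{tr}\{W\Theta(W)\}=p$.

Define $W_0=I$ and $W_{r+1}=\{I+\Theta(W_r)/k\}^{-1}$. By induction $W_{r+1}\preceq W_r$. Hence

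$$\operatorname{tr}(I-W_{r+1})=\operatorname{tr}\{W_{r+1}\Theta(W_r)\}/k\le p/k.$$

Each $W_r$ therefore has at most $2p/k\le k/4$ eigenvalues below $1/2$. Moreover, $W_r^{-1}\preceq I+\Theta(W_r)/k$.

Work in an eigenbasis of $W_r$, with eigenvalues $\lambda_i$. Then $\operatorname{tr}(\Omega W_r\Omega)=\sum_{i,l}\Omega_{il}^2(\lambda_i+\lambda_l)/2$. The Cauchy–Schwarz inequality in (9) gives

$$u'\Theta(W_r)u\le\sum_{i,l}\frac{2u_i^2\mu_l}{\lambda_i+\lambda_l},\qquad \mu_l=\sum_bb_l^2.$$

Here $\mu_l\le1$ and $\sum_l\mu_l=\dim(Lu)$. Bound $2/(\lambda_i+\lambda_l)$ by $4$ when $\lambda_l\ge1/2$, and by $2/\lambda_i$ otherwise. This yields

$$u'\Theta(W_r)u\le4\dim(Lu)+\frac k2u'W_r^{-1}u\le4\dim(Lu)+\frac k2+\frac12u'\Theta(W_r)u.$$

The second assertion thus holds for every $W_r$. In particular $\Theta(W_r)\preceq(8v+k)I$, so the decreasing sequence $W_r$ has a positive definite limit $W$. The limit inherits the second assertion and satisfies $W^{-1}=I+\Theta(W)/k$. Hence $W^{1/2}\Theta(W)W^{1/2}=k(I-W)\preceq kI$. ∎

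**Lemma 3** *Conditions 1 and 2(b) imply Property (S).*

*Proof.* Let $L=\Sigma^{1/2}\mathcal L\Sigma^{1/2}$ and $k=m/(100\log m)$. For suitable $c_0$ and $n_0$, we have $1\le k\le m$ and $p\le k^2/8$. Since $Le=\Sigma^{1/2}\mathcal L\iota_j$, its dimension is $d+1$.

Take $W$ from Lemma 2, with orthonormal basis $\Omega_a$, and put $H_a=\Omega_aW^{1/2}$. The $H_a$ are orthonormal in the Frobenius inner product, and

$$\sum_aH_a'H_a\preceq kI,\qquad \sum_a|\Omega_ae|^2\le8(d+1)+k.\tag{10}$$

The numbers $t_a(Z)=\operatorname{tr}(\Omega_aZ'Z)$ are linear coordinates for $\Pi(Z'Z)$. Adding $\Delta(w)$ to $Z'Z$ adds $2\gamma$ to $t$, where $\gamma_a=e'\Omega_aw$.

*Step 1: nondegeneracy.* Define the linear map $R_Z:\mathbb R^p\to\mathbb R^{m\times v}$ by $R_Z\theta=\sum_a\theta_aZH_a$, and let $M=R_Z'R_Z$. The matrix $M$ is a sum of $m$ independent copies of $M_1=(\zeta'H_aH_b'\zeta)_{a,b}$, where $\zeta\sim N(0,I_v)$. We have $M_1\succeq0$ and $\mathbb EM_1=I$. For a unit vector $\theta$ and $H=\sum_a\theta_aH_a$, (10) gives

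$$\theta'(\mathbb EM_1^2)\theta=\sum_b\mathbb E(\zeta'HH_b'\zeta)^2\le\sum_b\big(\theta_b^2+2|HH_b'|^2\big)\le1+2k\le3k.$$

Since $\exp(-x)\le1-x+x^2/2$ for $x\ge0$, it follows that, for $\lambda>0$,

$$\mathbb E\exp(-\lambda M_1)\preceq\exp(-\lambda+3k\lambda^2/2)I.$$

Apply the Golden–Thompson inequality to one summand at a time, as in Ahlswede & Winter (2002). This gives $\mathbb E\operatorname{tr}\exp(-\lambda M)\le p\exp(-m\lambda+3mk\lambda^2/2)$. Taking $\lambda=1/(6k)$, we obtain

$$\mathbb P\{\lambda_{\min}(M)<m/2\}\le p\exp\{-m/(24k)\}\le1/m.\tag{11}$$

In particular the polynomial $\det M$ is not identically zero. The gradients $2Z\Omega_a$ of the $t_a$ are therefore linearly independent almost everywhere, and $t(Z)$ has a density.

*Step 2: a vector field.* Write $R=R_Z$. Where $M\succeq(m/4)I$, put $\theta=M^{-1}\gamma$ and $Y=R\theta$. Then

$$\langle\nabla t_a,YW^{1/2}\rangle=2(R'Y)_a=2\gamma_a,\tag{12}$$

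and

$$|Y|^2\le4|\gamma|^2/m,\qquad |\theta|^2\le16|\gamma|^2/m^2.$$

The derivative of $Y$ in the direction of an $m\times v$ matrix $E$ is the orthogonal sum

$$(I-RM^{-1}R')R_E\theta-RM^{-1}R_E'Y.$$

Let $E$ run over the $mv$ coordinate matrices. By orthonormality and (10),

$$\sum_E|R_E\theta|^2=m|\theta|^2,\qquad \sum_E|R_E'Y|^2=\sum_a|YH_a'|^2\le k|Y|^2.$$

As $\|RM^{-1}\|^2\le4/m$ and $k\le m$, we conclude that $|\nabla Y|^2\le32|\gamma|^2/m$.

*Step 3: integration by parts.* The smallest singular value $\sigma(Z)$ of $R_Z$ is 1-Lipschitz, because $|R_E\theta|\le|E||\theta|$ for all $E$ and $\theta$. Put

$$\chi=\min\{1,(\sigma-\sqrt m/2)_+\},\qquad \Phi=\chi YW^{1/2},$$

with $\Phi=0$ where $\chi=0$. For $m\ge25$, (11) gives $\mathbb P(\chi<1)\le1/m$. The field $\Phi$ is bounded and Lipschitz. Since $W\preceq I$, almost everywhere

$$|\Phi|^2+|\nabla\Phi|^2\le(4+8+64)|\gamma|^2/m\le81|\gamma|^2/m.$$

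Let $f$ be smooth and compactly supported on $\mathbb R^p$, with $|f|\le1$. By (12) and (F2), for $0\le r\le1$,

$$\Big|\mathbb E\Big\{\chi\frac{d}{dr}f(t+2r\gamma)\Big\}\Big|=\big|\mathbb E\langle\nabla_Zf(t+2r\gamma),\Phi\rangle\big|\le9|\gamma|/\sqrt m.$$

Integrate over $r$. The part weighted by $1-\chi$ contributes at most $2/m$, so

$$|\mathbb Ef(t+2\gamma)-\mathbb Ef(t)|\le9|\gamma|/\sqrt m+2/m.$$

Taking the supremum over $f$ gives $\rho_m(w)\le|w|_{B_0}+2/m$ with $B_0=(81/m)\sum_a\Omega_aee'\Omega_a$. By (10), $\operatorname{tr}B_0\lesssim\kappa$. ∎

#### 2.3.3 Proof of Proposition 1

Property (S) allows a few directions in which a shift is costly. We use one block of $m$ rows to spread such a shift over many directions, and the other block to absorb it.

Write $U=\Pi(Z_1'Z_1+Z_2'Z_2)$ with independent standard Gaussian $m\times v$ matrices $Z_1,Z_2$. By Lemmas 1 and 3 and convolution, $U$ has a density.

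Put $b=\operatorname{tr}B_0$, and let $O$ project onto $\min(m,v)$ leading eigenvectors of $B_0$. Then $\|B_0(I-O)\|\le b/m$. Split $w=w_1+w_2$ with $w_1=Ow$. We claim that

$$\rho_{2m}(w)\le|w_2|_{B_0}+2(1+\sqrt b)|w_1|/\sqrt m+2/m.\tag{13}$$

This is trivial if $|w_1|>\sqrt m$, so assume otherwise.

Let $\tilde Z_1=Z_1(I-w_1e'/m)$ and $a=e'w_1/m$, so that $|a|\le1/2$. The Kullback–Leibler divergence of the law of $\tilde Z_1$ from that of $Z_1$ is

$$m\{-a-\log(1-a)+|w_1|^2/(2m^2)\}\le3|w_1|^2/(2m).$$

By Pinsker's inequality, $\operatorname{dist}(\tilde Z_1,Z_1)\le\sqrt{3/m}\,|w_1|$. Expanding the product shows that

$$\tilde Z_1'\tilde Z_1+\Delta(w)=Z_1'Z_1+\Delta(\tilde w),\qquad \tilde w=w_2-\Big(\frac{Z_1'Z_1}m-I\Big)w_1+\frac{|Z_1w_1|^2}{2m^2}e.$$

In the shifted statistic, first replace $Z_1$ by $\tilde Z_1$. Then condition on $Z_1$ and apply Property (S) to $Z_2$. The result is

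$$\rho_{2m}(w)\le\sqrt{3/m}\,|w_1|+\mathbb E|\tilde w|_{B_0}+2/m.$$

The middle term of $\tilde w$ has mean zero and covariance $(|w_1|^2I+w_1w_1')/m$. Therefore

$$\mathbb E|\tilde w|_{B_0}\le|w_2|_{B_0}+|w_1|\sqrt{2b/m}+|w_1|^2\sqrt b/(2m),$$

and (13) follows. The proposition holds with $B=2B_0(I-O)+8(1+\sqrt b)^2O/m$. ∎

### 2.4 Graphs of Small Treewidth

Making a graph decomposable by adding edges can greatly increase the degree of $j$. This can be avoided by first discarding most covariates. The proof uses closure under lowest common ancestors, a standard device for tree decompositions (see Fomin et al., 2012).

**Proposition 2** *Suppose that $G$ has a tree decomposition with bags of size at most $\omega$. There are a set $A\supseteq N\cup\{j\}$ with $|A|\le3(d+1)$ and a decomposable graph $G^*$ on $A$ with cliques of size at most $3\omega$, such that Condition 1 for $(X,G)$ implies Condition 1 for $(X_A,G^*)$.*

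*Proof.* Root the tree, and assign each vertex of $N\cup\{j\}$ to one node whose bag contains it. Work upwards from the leaves. The load of a node is its number of assigned vertices plus the loads of its unmarked children. Mark the node if its load is at least $\omega$. At most $(d+1)/\omega$ nodes are marked, and each component of unmarked nodes has fewer than $\omega$ assigned vertices.

Now also mark the lowest common ancestor of every pair of marked nodes. This at most doubles their number. Each component of unmarked nodes is then adjacent to at most two marked nodes, one above and one below. Let $A$ be the union of $N\cup\{j\}$ and the marked bags. Then $|A|\le3(d+1)$.

Contract each unmarked component to one node, whose bag is the union of its bags and the adjacent marked bags. This is again a tree decomposition of $G$. A vertex of $A$ in a contracted bag either is assigned inside the component or occurs in a bag outside it. In the latter case it lies in an adjacent marked bag. So every bag meets $A$ in at most $3\omega$ vertices. Let $G^*$ be the graph obtained by making these intersections complete.

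The density of $X$ factorizes over the new bags, and each vertex outside $A$ lies in only one of them. Integrating out those vertices leaves a factorization over complete sets of $G^*$. Hence $\Sigma_A^{-1}$ vanishes at the non-edges of $G^*$. ∎

Since $A\supseteq N$, the conditional law of $X_j$ given $X_{A\setminus\{j\}}$ equals its law given $X_{-j}$. Thus $\tau$ and $\xi$ are unchanged, and $H_j$ implies $y\perp X_j\mid X_{A\setminus\{j\}}$.

If $G$ has treewidth below $n/12$, then $3\omega<n/4+3$. The proof of Lemma 1 holds unchanged with the clique bound $n/4+3$, as its bounds on $g$ and $g'$ remain valid. We may therefore apply the test to $(X_A,y)$ and $G^*$, using (5). Theorems 1 and 2 hold for this test, with $d$ replaced by at most $3d+2$.

## 3. Results

### 3.1 The Detection Rate in Linear Regression

Under (1), we measure the effect of $X_j$ by its semi-partial correlation

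$$\eta_j=\operatorname{corr}(y,\xi)=\beta_j\,\frac{\operatorname{sd}(X_j\mid X_{-j})}{\operatorname{sd}(y)}.$$

**Theorem 3** *Assume Condition 1 and $n\ge n_0$. Suppose that $G$ satisfies Condition 2 or has treewidth below $n/12$; in the latter case use the test of Section 2.4. Take $h=\mathbf y/|\mathbf y|$. The test rejects with probability exactly $\alpha$ whenever $H_j$ holds. For $\alpha,\delta\in(0,1)$ there is a constant $c_{\alpha,\delta}$, depending on nothing else, such that under (1) the power is at least $1-\delta-8/m$ whenever*

$$|\eta_j|\ge c_{\alpha,\delta}\frac{\sqrt{n+d}}{n}.$$

*Proof.* The size follows from Theorem 1. For the power, rescale so that $\operatorname{var}(y)=1$. Under (1), $y=\eta_j\xi+y_0$ with $y_0$ centred and independent of $\xi$. So $\mathbb E(y\xi)=\eta_j$ and $\mathbb E(y^2\xi^2)\le3$. By the inequalities of Markov and Chebyshev, with probability at least $1-\delta/2$,

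$$|\mathbf y|^2\le4m/\delta\qquad\text{and}\qquad|\mathbf y'\boldsymbol\xi|\ge m|\eta_j|-\sqrt{12m/\delta}.$$

On this event $|z|\ge\frac12\sqrt{\delta m}\,|\eta_j|-\sqrt3$. For large $c_{\alpha,\delta}$, this exceeds the threshold of Theorem 2 applied with $\delta/2$. ∎

For example, in any tree a covariate with $n^{3/2}$ neighbours has an exact test that detects effects of order $n^{-1/4}$. This holds for any $v$, and all other coefficients may be non-zero.

**Remark 3** Under the assumptions of Theorem 3 and model (1), apply the test to $y-bX_j$ and retain the values $b$ that are not rejected. This gives a confidence set for $\beta_j$ with coverage exactly $1-\alpha$, even for non-Gaussian errors. We do not claim that the set is an interval.

### 3.2 Lower Bounds

Call a possibly randomized test, based on all $n$ observations, *valid* if it rejects with probability at most $\alpha$ in every model (1) with Gaussian errors, Condition 1 and $\beta_j=0$. This asks less than Theorem 1 provides.

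For $0\le\eta<1$, let $\mathbb P_\eta$ be the model

$$X\sim N(0,I),\qquad y=\eta X_j+\epsilon,\qquad \epsilon\sim N(0,1-\eta^2).$$

It satisfies Condition 1 for every graph and has $\eta_j=\eta$.

**Theorem 4** *Let $G$ be any graph.*

*(a) There is an absolute constant $c_2>0$ such that, for $\delta\in(0,1)$ and $\eta\le c_2\delta^2\min\{1,\sqrt{n+d}/n\}$, every valid test has power at most $\alpha+\delta$ under $\mathbb P_\eta$.*

*(b) If $j$ lies in a complete set of $r+1$ vertices with $r\ge4n$, every valid test has power at most $\alpha+\sqrt{n/r}$ under $\mathbb P_\eta$, for every $\eta<1$.*

*(c) Suppose that $d\ge n$, and that a test is valid conditionally on all $n$ observations of $(y,X_{-j})$. Then its test function is at most $\alpha$ Lebesgue almost everywhere.*

Part (a) uses the usual mixture method (Ingster et al., 2010; Cai & Guo, 2017). Part (b) is a finite-dimensional relative of the impossibility theorem of Lundborg et al. (2022).

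*Proof.* (a) If $d<n$, compare $\mathbb P_\eta$ with $\mathbb P_0$. The divergence for $n$ observations is $-(n/2)\log(1-\eta^2)\le n\eta^2$ for small $\eta$, and Pinsker's inequality suffices.

Let $d\ge n$. For $u\in\{\pm d^{-1/2}\}^d$, define a null model by

$$X_N=\sqrt\eta\,uX_j+\zeta,\qquad y=\sqrt\eta\,u'X_N+\epsilon.$$

Here $X_j$, the entries of $\zeta$ and all remaining covariates are independent standard normal variables, and $\epsilon\sim N(0,1-\eta-\eta^2)$ is independent of them. The graph of $X$ is a star contained in $G$, and $\beta_j=0$. The pair $(X_j,y)$ has the same law as under $\mathbb P_\eta$.

The likelihood ratio to $\mathbb P_\eta$ for one observation is $f_u=f(X_j,y,u'X_N)$, where $f$ is a ratio of two trivariate normal densities. After whitening by the denominator, their covariance matrices are $I+E$ and $I$, with $\|E\|\lesssim\sqrt\eta$. For small $\eta$,

$$\chi:=\mathbb E_\eta f_u^2-1=\det(I-E^2)^{-1/2}-1\lesssim\eta.$$

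Expand $f$ in orthonormal Hermite polynomials of its third argument. The constant term is 1, because the laws of $(X_j,y)$ agree. Hence there are $b_i\ge0$ with sum $\chi$ such that

$$0\le\mathbb E_\eta(f_uf_{\tilde u})=1+\sum_{i\ge1}b_i(u'\tilde u)^i\le1+\chi|u'\tilde u|.$$

Mix the $n$-sample null laws uniformly over $u$. The chi-square divergence of this mixture from $\mathbb P_\eta^n$ is at most $\mathbb E\exp(n\chi|u'\tilde u|)-1$, for independent uniform $u,\tilde u$.

Put $\lambda=n\chi/\sqrt d\lesssim c_2\delta^2$. The variable $\sqrt d\,u'\tilde u$ is a normalized sum of random signs, so $\mathbb E\exp|\sqrt d\,u'\tilde u|\le2\exp(1/2)<4$. By convexity, the divergence is at most $3\lambda$ when $\lambda\le1$. Rejection probabilities under the two laws therefore differ by at most $\sqrt{3\lambda}/2$, which is at most $\delta$ for small $c_2$.

(b) Let $A$ consist of the other $r$ vertices of the complete set. All covariates outside this complete set remain independent standard normal variables. Under $\mathbb P_\eta$, the data on $(X_A,X_j,y)$ have the form $Z\Xi^{1/2}$, where $\Xi\succ0$ and $Z$ is standard Gaussian of size $n\times(r+2)$.

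Let $O$ be an independent, uniformly distributed orthogonal projection of rank $r$ in $\mathbb R^{r+2}$. The laws of $Z$ and $ZO$ are invariant under orthogonal multiplication on the right, so they agree given the Gram matrix of the rows. These Gram matrices are $n\times n$ Wishart, with $r+2$ and $r$ degrees of freedom. Their density ratio is proportional to the determinant. Under the second law, the determinant is a product of independent $\chi^2_{r-i}$ variables, $0\le i<n$.

Thus the laws of $Z$ and $ZO$ are equivalent, and the chi-square divergence of the first from the second is

$$\prod_{i=0}^{n-1}\Big(1+\frac2{r-i}\Big)-1\le\exp\Big(\frac{8n}{3r}\Big)-1\le\frac{4n}r.$$

Rejection probabilities for $Z\Xi^{1/2}$ and $ZO\Xi^{1/2}$ consequently differ by at most $\sqrt{n/r}$.

For almost every fixed $O$, the rows of $ZO\Xi^{1/2}$ are independent Gaussian vectors of rank $r$ whose $X_A$ block is nonsingular. So $X_j$ and $y$ are linear functions of $X_A$. Adding independent $N(0,\sigma^2)$ noise to $X_j$ and $y$ gives a null model that satisfies Condition 1, and there the rejection probability is at most $\alpha$. The unconditional law of $ZO\Xi^{1/2}$ has a density, so its convolution with this noise converges to it in $L^1$ as $\sigma\to0$. The claim follows.

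(c) Let $\varphi$ be the test function. In this part, $\mathbf x$ and $\mathbf y$ contain all $n$ observations. Every conditional law $X_j\mid X_{-j}\sim N(b'X_N,\tau^2)$ occurs under Condition 1: prescribe the $j$th row and column of $K$, and take the rest diagonal and large. Take $y$ standard normal and independent of $X$.

For almost every $(\mathbf y,\mathbf x_{-j})$, conditional validity gives

$$\int\varphi\,dN(\mathbf x_Nb,\tau^2I_n)\le\alpha\qquad\text{for all rational }b\text{ and rational }\tau>0,$$

where the integral is over $\mathbf x_j$. Almost everywhere, $\mathbf x_N$ has rank $n$. By continuity the inequality then holds for every mean in $\mathbb R^n$. Letting $\tau\to0$ gives $\varphi\le\alpha$ almost everywhere. ∎

Part (a) matches Theorem 3 on each graph that it covers, for $d\le n^2$. It also shows that effects tending to zero cannot be detected uniformly once $d$ is of order $n^2$. In part (b), take a complete graph with $r$ a large multiple of $n$. It has treewidth of order $n$ and $p$ of order $n^2$, so our graph restrictions are sharp up to a constant and a factor of order $\log^2n$, respectively. Part (c) shows that the usual conditioning must be given up to test a covariate with $d\ge n$.

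## 4. Discussion

For centred Gaussian covariates on the known graphs of Theorem 3, exact significance levels are available for every covariate, with no model for the response. In the linear model with $d\le n^2$, exactness costs only a constant factor in the minimax detectable effect. The observation behind the GLSE, that small cliques can compensate for large neighbourhoods, thus extends from unbiased estimation to exact testing.

The assumptions are stronger than those of the GLSE in one respect, since the covariates must be Gaussian. The graph must also contain the true graph. If a graph satisfying Condition 2 is selected from separate observations, the size is at most $\alpha$ plus the probability of omitting a true edge. Our results do not justify selecting the graph and testing on the same observations.

Three questions remain open. First, we do not know whether the factor $\log^2n$ in Condition 2(b) is needed; it enters only through (11). Second, for graphs of large treewidth, $q$ is fully specified but we have no efficient way to evaluate it. Third, our constants are not optimized and the test uses only one third of the responses, so the best constant attainable by an exact test is unknown.
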